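# The critical mixing rate for the law of the iterated logarithm of the kernel mode estimate on random fields

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the kernel estimate of a nondegenerate density mode in $\mathbb R^d$ for a stationary random field on $\mathbb Z^N$ whose α-mixing coefficients are at most $L(|E|+|E'|)^\xi\,\mathrm{dist}(E,E')^{-\theta}$. The bivariate densities are uniformly bounded, the kernel is smooth and rapidly decreasing, and the bandwidth is regularly varying of index $-\beta$ with $0<\beta<1/(d+4)$. For every $\xi\ge0$ we determine a critical exponent $\theta^*$. If $\theta>\theta^*$, the estimate obeys the compact law of the iterated logarithm of the independent case. If $\theta<\theta^*$, there is a field for which that rate fails with positive probability. The case $\theta=\theta^*$ is left open. Strong consistency is proved under weaker assumptions.

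**Keywords** Random field · Mode · Kernel estimate · Strong mixing · Law of the iterated logarithm.

## 1 Introduction

Kernel estimation of the mode is well understood for independent data, see [18] and [21]. Mokkadem and Pelletier [16] prove a compact law of the iterated logarithm (LIL) whose limit set is an ellipsoid. Related laws for density estimators are in [11] and [1]. For dependent sequences, upper bounds on the almost sure error are given in [12] and, more recently, in [8] and [2]. For random fields, the kernel density estimator is studied in [22], [5] and [9].

The closest work is Younso [23]. For polynomially mixing fields observed at $\hat{\mathbf n}$ sites, he proves uniform convergence of the density estimator, strong consistency of the mode estimate, and the upper rate $\psi_{\mathbf n}=(\log\hat{\mathbf n}/(\hat{\mathbf n}b_{\mathbf n}^{d+2}))^{1/2}$.

For smooth kernels and regularly varying bandwidths with $\beta<1/(d+4)$, we replace this bound by the exact rate and limit set. We also find how much mixing the exact rate requires. For example, when $d=\xi=1$ and $b_{\mathbf n}=\hat{\mathbf n}^{-1/7}$, the bound of [23] needs $\theta\ge 11N$. Our LIL holds for $\theta>2N$, and for $\theta<2N$ even the rate $\psi_{\mathbf n}$ can fail.

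The proofs split rectangles recursively and apply the mixing condition to random subsamples whose size depends on the scale. Several ideas are borrowed. Recursive splitting is used in [19] and [15]. Improving a mixing bound by means of distant translates is due to Bradley [3]. Summing covariances over many cells without loss appears in Rio [20], and the passage from normal approximation to the LIL for fields in [17]. Our counterexamples use a perturbation argument in the manner of Chatterjee [6], and limited independence in the spirit of Bradley and Pruss [4].

## 2 Kernel estimates of the density and the mode

Let $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be a strictly stationary $\mathbb R^d$-valued field. Each $X_{\mathbf i}$ is distributed as a variable $X$ with density $f$ and mode $m$. The field is observed on $\mathcal I_{\mathbf n}=\prod_{j=1}^N\{1,\dots,n_j\}$, and $\hat{\mathbf n}=n_1\cdots n_N$. As in [23], limits are taken as $\min_j n_j\to\infty$ with $\max_{i,j}n_i/n_j$ bounded by a fixed constant. Put

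$$f_{\mathbf n}(x)=\frac1{\hat{\mathbf n}b_{\mathbf n}^d}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K\Big(\frac{x-X_{\mathbf i}}{b_{\mathbf n}}\Big),\tag{1}$$

and choose measurably

$$\hat m_{\mathbf n}\in\arg\max_{\mathbb R^d}f_{\mathbf n}.\tag{2}$$

## 3 General assumptions

Let $\mathcal B(E)=\sigma(X_{\mathbf i},\mathbf i\in E)$ and $\alpha(\mathcal A,\mathcal A')=\sup_{A\in\mathcal A,A'\in\mathcal A'}|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$. The mixing condition is that of [23]: for some $L,\theta>0$ and $\xi\ge0$, and all disjoint finite sets $E,E'$,

$$\alpha(\mathcal B(E),\mathcal B(E'))\le L(|E|+|E'|)^\xi\,\mathrm{dist}(E,E')^{-\theta}.\tag{3}$$

For consistency we use three assumptions.

- **H1.** $f$ is continuous at $m$, and $\sup_{\|x-m\|>\delta}f(x)<f(m)$ for all $\delta>0$.
- **H2.** $K$ is a continuous symmetric density with $K(u)\le C(1+\|u\|)^{-d-1}$.
- **H3.** $b_{\mathbf n}=b(\hat{\mathbf n})$, where $b(\cdot)$ is regularly varying of index $-\beta$ and $s:=d\beta\in(0,1)$.

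For rates we add three more.

- **H′1.** The pairs $(X_{\mathbf i},X_{\mathbf j})$, $\mathbf i\ne\mathbf j$, have uniformly bounded densities.
- **H′2.** $f$ is $C^2$ near $m$, and $H=\nabla^2f(m)$ is negative definite.
- **H′3.** $K$ is a Schwartz function, for example the Gaussian kernel.

For bounded $f$, H′1 is assumption H2 of [23]. Our H3 and H′3 ask more of the bandwidth and kernel than [23] does. We need no moment of $X$ and no global smoothness of $f$.

Define

$$\gamma=\max(\xi,1),\qquad \kappa=\frac{\theta}{N\min(\xi,1)}\in(0,\infty],$$

$$\kappa_0=\frac s{1-s},\qquad \kappa_1=\gamma+(2-\gamma)_+\min\Big(1,\frac{1-s}{2s}\Big),$$

and

$$\theta^*=N\min(\xi,1)\max(\kappa_0,\kappa_1).\tag{4}$$

## 4 Main results

### 4.1 Almost sure uniform convergence and strong consistency

**Theorem 1** *Assume (3), H2, H3, that $f$ is bounded, and that $\kappa>\max(\kappa_0,\gamma s)$. Then*
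$$\sup_{x\in\mathbb R^d}|f_{\mathbf n}(x)-\mathbb Ef_{\mathbf n}(x)|\to0\quad a.s.$$
*If H1 also holds, then $\hat m_{\mathbf n}\to m$ a.s.*

### 4.2 Exact rate of the kernel mode estimator

Let $m_{\mathbf n}$ be the maximizer of $\mathbb Ef_{\mathbf n}$. Under the hypotheses below it is unique for large $\mathbf n$. Put $\Gamma=\int\nabla K\,\nabla K^T$ and

$$\rho_{\mathbf n}=\Big(\frac{2\log\log\hat{\mathbf n}}{\hat{\mathbf n}b_{\mathbf n}^{d+2}}\Big)^{1/2},\qquad \mathcal E=\{z\in\mathbb R^d: z^TH\Gamma^{-1}Hz\le f(m)\}.$$

**Theorem 2** *Assume (3), H1–H3, H′1–H′3, $\beta<1/(d+4)$ and $\theta>\theta^*$. Then, almost surely, $(\hat m_{\mathbf n}-m_{\mathbf n})/\rho_{\mathbf n}$ is bounded and its set of limit points is $\mathcal E$.*

**Corollary 1** *Suppose in addition that $f$ is $C^3$ near $m$, and let $B=\sum_{i,j}\big(\int u_iu_jK\big)\nabla\partial_i\partial_jf(m)$.*

*(a) If $\hat{\mathbf n}b_{\mathbf n}^{d+6}/(2\log\log\hat{\mathbf n})\to\ell\in[0,\infty)$, the limit set of $(\hat m_{\mathbf n}-m)/\rho_{\mathbf n}$ is a.s. $\mathcal E-\frac12\sqrt\ell\,H^{-1}B$.*

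*(b) If $\hat{\mathbf n}b_{\mathbf n}^{d+6}/\log\hat{\mathbf n}\to0$, as in [23], then $\|\hat m_{\mathbf n}-m\|=o(\psi_{\mathbf n})$ a.s.*

For $\ell>0$, the exact order in (a) is $(\log\log\hat{\mathbf n}/\hat{\mathbf n})^{2/(d+6)}$.

Theorem 6 of [23] also allows smaller bandwidths. For $\beta>1/(d+4)$ the next bound improves $\psi_{\mathbf n}$ by a power of $\hat{\mathbf n}$. We do not claim that its mixing condition is optimal.

**Proposition 1** *Assume (3), H1–H3, H′1–H′3, $\beta\ge1/(d+4)$ and $\kappa>\max(\kappa_1,\frac{1+s}{1-s})$. Then $\|\hat m_{\mathbf n}-m\|=O(\hat{\mathbf n}^{\epsilon}(\hat{\mathbf n}b_{\mathbf n}^d)^{-1/4})$ a.s. for every $\epsilon>0$.*

### 4.3 Optimality of the mixing condition

**Theorem 3** *Let $\xi>0$, and let $f,K,b$ satisfy H1–H3. In (b) and (c), assume also H′2, H′3 and $\beta<1/(d+4)$. In each case there is a strictly stationary field with marginal density $f$, satisfying H′1 and (3) for some $L$, for which the stated event has positive probability.*

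*(a) If $\kappa<\kappa_0$: $\hat m_{\mathbf n}$ does not converge to $m$.*

*(b) If $\xi\le2$ and $\kappa<\kappa_1$: $\limsup\hat{\mathbf n}^{-\epsilon}\|\hat m_{\mathbf n}-m_{\mathbf n}\|/\rho_{\mathbf n}=\infty$, for some fixed $\epsilon>0$.*

*(c) If $\theta<N\xi$: $\limsup\|\hat m_{\mathbf n}-m_{\mathbf n}\|/\rho_{\mathbf n}=\infty$.*

For $\xi\ge2$, the inequality $\kappa<\kappa_1$ means $\theta<N\xi$. The three cases therefore cover every $\theta<\theta^*$, and $\theta^*$ cannot be lowered in Theorem 2.

## 5 Discussion on the roles of d, N and ξ

The two terms in (4) have different origins. The term $\kappa_0$ excludes spurious peaks far from the mode, while $\kappa_1$ governs the gradient at the mode. For $\xi=0$, every $\theta>0$ suffices.

Take $\beta=1/(d+6)$, which balances bias and fluctuation. For $\xi\le1$,

$$\theta^*=N\xi\max\Big\{\frac d6,\ \min\Big(2,1+\frac3d\Big)\Big\},$$

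so distant peaks determine the threshold exactly when $d\ge9$. Condition (16) of [23], read with positive denominators, forces $4\theta\ge N\{d(d+1)+(d+6)(d+3+2\xi)\}$. For $\xi=1$ the values of $\theta/N$ compare as follows.

| $d$ | 1 | 2 | 3 | 6 |
|---|---|---|---|---|
| Required in [23] for $O(\psi_{\mathbf n})$ | 11 | 15.5 | 21 | 43.5 |
| Critical value for the LIL | 2 | 2 | 2 | 1.5 |

## 6 Proofs

If $\xi=0$, we replace it by a positive number so small that the hypotheses on $\kappa$ still hold.

For a large integer $k$, put
$$n=2^{kN},\quad Q=\{1,\dots,2^k\}^N,\quad b=b(n),\quad v=b^d=n^{-s+o(1)},\quad a_0=\sqrt{nv}.$$
*Epoch* $k$ consists of the $\mathbf n$ with $2^{k-1}<\max_jn_j\le2^k$. In it, $\hat{\mathbf n}\asymp n$ and $b_{\mathbf n}\asymp b$. The letter $R$ denotes a rectangle of sites in $Q$, and
$$S_R(g)=\sum_{\mathbf i\in R}\big(g(X_{\mathbf i})-\mathbb Eg(X)\big).$$

Constants $C$ may change from line to line. We write $A\ll A'$ if $A\le Cn^{-\eta}A'$ for some $\eta>0$, uniformly in the objects considered. The exponents produced by our lemmas do not depend on the multiplicative constants in their hypotheses.

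*Splitting.* Let $|R|=M\ge2$ and $\delta<1/4$, and let $\ell$ be the longest side of $R$. The $\delta$-split cuts this side into consecutive slabs $R_1,G,R_2$, the first two of widths $\lceil\ell/2\rceil$ and $\lfloor\delta\ell\rfloor$. Then
$$|R_1|,|R_2|\le 2M/3,\qquad |G|\le\delta M,\qquad \mathrm{dist}(R_1,R_2)\ge\delta M^{1/N}.$$
An induction over splits thus has $O(\log n)$ steps. The mixing cost per site is measured by
$$\mu(M,y)=M^{-1-\kappa}\big(1+M/y+M^2v/y^2\big)^\gamma.$$
The function $\log\mu$ is convex in $\log M$. Changing $M$ or $y$ by a factor at most $\lambda\ge1$ changes $\mu$ by a factor at most $\lambda^C$.

*Dyadic rectangles.* Each $R$ is a disjoint union of at most $(2k)^N$ products of dyadic intervals. The cardinalities of all these products sum to $(k+1)^Nn$. The Borel–Cantelli lemma gives:

**(D)** If $\mathbb P(A_R)\ll|R|/n$, then a.s., for large $k$, no $A_R$ with $R$ dyadic occurs.

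*Smooth families.* Let $\Theta=[-C_1,C_1]^d\times[1/C_1,C_1]$ with $C_1$ large. For a Schwartz function $\phi$ and $\vartheta=(z,\lambda)\in\Theta$, put $g_\vartheta(x)=\phi((m+bz-x)/(\lambda b))$. Call $g$ *local* if $|g(x)|\le C(1+\|x-m\|/b)^{-d-1}$. All $\vartheta$-derivatives of $g_\vartheta$ are local.

Given $\eta>0$, apply Taylor's formula on a grid of mesh $n^{-\eta/(d+1)}$, to an order that makes the remainder $O(1/n)$. This gives a family $\mathcal G_\eta$ of $O(n^\eta)$ local functions with

$$\sup_{\vartheta\in\Theta}|S_R(g_\vartheta)|\le C\max_{g\in\mathcal G_\eta}|S_R(g)|+C.\tag{5}$$

The same holds for any fixed derivative of $g_\vartheta$, and after translating all the functions.

We need five lemmas, which are proved at the end. For random vectors, $\mathrm{cov}(U,V)=\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle$.

**Lemma 1** *Let $U,V$ take values in the unit ball of a Euclidean space, and be measurable for $\mathcal B(E),\mathcal B(E')$. If $|E|+|E'|\le\nu$, $\mathrm{dist}(E,E')\ge r>0$ and $0<\epsilon\le1$, then*
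$$|\mathrm{cov}(U,V)|\le\epsilon(\mathbb E\|U\|^2+\mathbb E\|V\|^2)+C\epsilon^{-C}\nu^\gamma r^{-N\kappa},$$
*with $C$ independent of the dimension.*

**Lemma 2** *Take at most $n^2$ functions $0\le g_c\le1$ with $\mathbb Eg_c(X)\le Cv$, the $\delta$-split of a rectangle with $M$ sites, and $y>0$. On an extended probability space there are vectors $\tilde S_1,\tilde S_2$ such that, outside an event of probability $O(n^{-10})$,*
$$|\tilde S_{j,c}-S_{R_j}(g_c)|\le\tfrac12\max(y,|S_{R_j}(g_c)|)\quad\text{for all }j,c.\tag{6}$$
*Moreover, if $U_j=u(\tilde S_j)$ for a Borel map $u$ into a Euclidean unit ball, then*
$$|\mathrm{cov}(U_1,U_2)|\le\delta(\mathbb E\|U_1\|^2+\mathbb E\|U_2\|^2)+(\delta^{-1}\log n)^CM\mu(M,y).\tag{7}$$

**Lemma 3** *Let $(g_c)_{c\in\mathcal C}$ be at most $n^2$ nonnegative functions with $\sum_cg_c\le C$ and $\mathbb Eg_c(X)\le Cv$. Let $1\ll a\le nv$ and $M_0\ge a$. Suppose that*

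*(i) $\mathbb P(|S_R(g_c)|>n^{-\eta_0}a)\ll1$ for some $\eta_0>0$ and all $R,c$;*

*(ii) $n\mu(M_0,a)\ll1$ and $n\mu(n,a)\ll1$;*

*(iii) either $M_0=a$, or else H′1 holds, $\int g_c\le Cv$ and $M_0\le Ca^2/(n|\mathcal C|v^2)$.*

*Then $\mathbb P(\max_c|S_R(g_c)|>n^{-\eta}a)\ll|R|/n$ for some $\eta>0$.*

**Lemma 4** *Let $\kappa>\max(\kappa_0,\gamma s)$. Then $n\mu(M,nv)\ll1$ for $nv\le M\le n$. If $0\le g\le1$ and $\mathbb Eg(X)\le Cv$, then $\mathbb E|S_R(g)|\ll nv$.*

**Lemma 5** *Let $\kappa>\kappa_1$. Then*
$$y^2\mu(M,y)\ll v\quad\text{for }1/v\le M\le n,\ \ \sqrt{Mv}\le y\le\min(a_0,M).\tag{8}$$
*Assume also H′1 and that $f$ is bounded. Let $|g|\le C$ and $\int|g|\le Cv$, and let $Z_R$ be centred normal with variance $|R|\,\mathrm{var}\,g(X)$. For some $\eta>0$, with $h=n^{-\eta}a_0$, and for all real $z$,*
$$\mathbb P(Z_R>z+h)-Cn^{-1-\eta}|R|\le\mathbb P(S_R(g)>z)\le\mathbb P(Z_R>z-h)+Cn^{-1-\eta}|R|.\tag{9}$$

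### Proof of Theorem 1

Fix $\epsilon>0$ and partition $\mathbb R^d$ into cubes $\Delta$ of side $\epsilon b$. At most $n$ cubes have probability at least $1/n$. Group the others into at most $n+1$ unions, each of probability at most $2/n$.

By Lemma 4, Lemma 3 applies to the indicators of these sets with $a=M_0=nv$. If a cube $\Delta$ lies in a union $\Delta'$, then $|S_R(1_\Delta)|\le|S_R(1_{\Delta'})|+2$. Hence (D) gives $\max_R\sup_\Delta|S_R(1_\Delta)|=o(nv)$ a.s.

Bound $K((x-\cdot)/b_{\mathbf n})$ on each cube by its infimum and supremum. By H2 the suprema sum to at most a constant $C_\epsilon$. Therefore
$$\sup_x|f_{\mathbf n}(x)-\mathbb Ef_{\mathbf n}(x)|\le C_\epsilon\,o(1)+C\int\sup_{\|u'-u\|\le C\epsilon}|K(u')-K(u)|\,du.$$
The integral tends to $0$ with $\epsilon$ by dominated convergence. This proves the first claim.

Under H1, $\mathbb Ef_{\mathbf n}(m)\to f(m)$, while for each $\delta>0$
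$$\limsup_{\mathbf n}\sup_{\|x-m\|>\delta}\mathbb Ef_{\mathbf n}(x)\le\sup_{\|x-m\|>\delta/2}f(x)<f(m).\tag{10}$$
The second claim follows. □

### Proof of Theorem 2

Since $\kappa>\kappa_0$ and $\kappa>\kappa_1\ge\gamma$, Theorem 1 applies and $\theta>N\xi$. The condition on $\beta$ gives $nvb^2\gg a_0$.

*Step 1: the smoothed density.* With a smooth cut-off, write $f$ as a compactly supported $C^2$ function plus a function vanishing near $m$. By H′3, the second part contributes $O(b^3)$ to $\mathbb Ef_{\mathbf n}$ and its derivatives near $m$.

Thus $\nabla^2\mathbb Ef_{\mathbf n}\to\nabla^2f$ uniformly near $m$. Since $\int uK(u)\,du=0$, also $\nabla\mathbb Ef_{\mathbf n}(m)=o(b)$. With (10), this shows that $m_{\mathbf n}$ is eventually unique, that $m_{\mathbf n}-m=o(b)$, and that on a fixed ball around $m$
$$\mathbb Ef_{\mathbf n}(m_{\mathbf n})-\mathbb Ef_{\mathbf n}(x)\ge C^{-1}\|x-m_{\mathbf n}\|^2.\tag{11}$$

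*Step 2: localization.* Let $b\le t\le1$, and take $\phi=K$ in (5). For $g\in\mathcal G_\eta$, apply Lemma 3 to the functions $g^\pm(\cdot-bc)$, where $c\in\mathbb Z^d$ and $\|c\|\le Ct/b$. Use
$$a=nvt^2,\qquad M_0=a\max(1,t^{2-d}).$$
Condition (i) follows from (9), because $a\gg a_0$. Condition (iii) holds because $|\mathcal C|\asymp t^d/v$.

For (ii), first $n\mu(n,a)\le Cn^{\gamma-\kappa}\ll1$. Next, $M_0v\le a$, so
$$n\mu(M_0,a)\le CnM_0^{\gamma-1-\kappa}a^{-\gamma}.$$
The right side is a monomial in $t$, so it suffices to check the endpoints. At $t=1$ it is $Cn(nv)^{-1-\kappa}\ll1$. At $t=b$ we have $a\ge a_0$ and $M_0\ge M_1:=\max(a_0,1/v)$. It is then at most $Cn\mu(M_1,a_0)=Ca_0^2\mu(M_1,a_0)/v\ll1$, by (8).

Choose $\eta$ small, and take a union bound over $\mathcal G_\eta$ and $t\in\{b,2b,4b,\dots\}\cap(0,1]$. By (D) and (5), almost surely and uniformly in these $t$,
$$\sup_{\|x-m\|\le3t}|f_{\mathbf n}(x)-\mathbb Ef_{\mathbf n}(x)|=o(t^2).$$
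By Theorem 1 and (11), this excludes $t<\|\hat m_{\mathbf n}-m_{\mathbf n}\|\le2t$. Hence $\|\hat m_{\mathbf n}-m_{\mathbf n}\|\le b$ eventually.

*Step 3: linearization.* Apply (9) at level $k\sqrt{|R|v}+h$, and then (5) and (D). For each Schwartz $\phi$, a.s. for large $k$,
$$\sup_{\vartheta\in\Theta}|S_R(\partial g_\vartheta)|\le Ck^{N+1}\big(\sqrt{|R|v}+n^{-\eta}a_0\big)\tag{12}$$
for all $R$ and all $\vartheta$-derivatives $\partial$ of order at most two. Since $nvb^2\gg a_0$, we get $\nabla^2f_{\mathbf n}\to H$ uniformly within distance $b$ of $m_{\mathbf n}$. As $\nabla f_{\mathbf n}(\hat m_{\mathbf n})=0=\mathbb E\nabla f_{\mathbf n}(m_{\mathbf n})$,
$$\frac{\hat m_{\mathbf n}-m_{\mathbf n}}{\rho_{\mathbf n}}=-(H+o(1))^{-1}\big(T_{\mathbf n}(\partial_jK)\big)_{j\le d},\tag{13}$$
where
$$T_{\mathbf n}(\phi)=\frac{S_{\mathcal I_{\mathbf n}}\big(\phi((m_{\mathbf n}-\cdot)/b_{\mathbf n})\big)}{(2\hat{\mathbf n}b_{\mathbf n}^d\log\log\hat{\mathbf n})^{1/2}}.$$
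We show that, for every nonzero Schwartz $\phi$,
$$\limsup_{\mathbf n}T_{\mathbf n}(\phi)=\sigma:=\sqrt{f(m)}\,\|\phi\|_2\quad a.s.\tag{14}$$

*Step 4: the upper bound in (14).* For $\tau=(\mathbf u,\vartheta)\in[0,1]^N\times\Theta$, put
$$R(\mathbf u)=\{\mathbf i:1\le i_j\le2^ku_j\text{ for all }j\},\qquad W_k(\tau)=\frac{S_{R(\mathbf u)}(g_\vartheta)}{a_0\sqrt{2\log k}}.$$
Let $\mathcal D_j$ be the grid dividing each side of the parameter box into $2^j$ parts. Let $J=\lfloor\eta'k\rfloor$ with $\eta'>0$ small. By (12), replacing $\tau$ by a nearest point of $\mathcal D_J$ changes $W_k$ by $o(1)$, uniformly.

For $j\le J$, link each point of $\mathcal D_j$ to a nearest point of $\mathcal D_{j-1}$. Along a link, the numerator of $W_k$ changes by at most $N+1$ terms $\pm S_R(g)$, each with $|R|\,\mathrm{var}\,g(X)\le C2^{-j}nv$. By (9), $W_k$ changes by more than $2^{-j/4}$ with probability at most $Ck^{-2^{j/2}/C}+Cn^{-\eta}$.

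There are $O(2^{j(N+d+1)})$ links at level $j$. For $j_0$ large and $\eta'$ small, the probabilities over $j_0<j\le J$ therefore sum to $O(k^{-2})$.

Finally, $\mathrm{var}\,g_\vartheta(X)/v\to\lambda^d\sigma^2$. At each point of $\mathcal D_{j_0}$, (9) and the Borel–Cantelli lemma thus give $\limsup W_k(\tau)\le\sigma(u_1\cdots u_N\lambda^d)^{1/2}$. Letting $j_0\to\infty$,
$$\limsup_k\ \sup_\tau\big\{W_k(\tau)-\sigma(u_1\cdots u_N\lambda^d)^{1/2}\big\}\le0\quad a.s.\tag{15}$$
Taking $\mathbf u=2^{-k}\mathbf n$, $z=(m_{\mathbf n}-m)/b$ and $\lambda=b_{\mathbf n}/b$ gives the upper bound.

*Step 5: the lower bound in (14).* Let $k$ run over the multiples of an integer $q\ge2$, with $\mathcal I_{\mathbf n}=Q$. Put $R^k=\{\mathbf i\in Q:i_1>2^{k-q+1}\}$ and, for $0<\epsilon<1$,
$$A_k=\Big\{S_{R^k}\big(\phi((m_{\mathbf n}-\cdot)/b)\big)>(1-\epsilon)\sigma\sqrt{2|R^k|v\log k}\Big\}.$$
By (9), $\mathbb P(A_k)\ge1/k$ for large $k$. By (3), $|\mathrm{cov}(1_{A_k},1_{A_{k'}})|\le C_q2^{k(N\xi-\theta)}$ for $k'<k$, which is summable over all pairs. Chebyshev's inequality shows that a.s. infinitely many $A_k$ occur.

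Apply (15) to $-\phi$ on $Q\setminus R^k$. We obtain
$$\limsup T_{\mathbf n}(\phi)\ge\sigma\big\{(1-\epsilon)(1-2^{1-q})^{1/2}-2^{(1-q)/2}\big\}.$$
Letting $\epsilon\to0$ and $q\to\infty$ proves (14).

*Step 6: the limit set.* We use Finkelstein's device [10]. The $\partial_jK$ are linearly independent. Choose $L^2$-orthonormal Schwartz functions $\phi_1,\dots,\phi_{d+1}$ whose first $d$ members have the same span as the $\partial_jK$. Put $V_{\mathbf n}=f(m)^{-1/2}(T_{\mathbf n}(\phi_j))_{j\le d+1}$.

By (14), a.s. $\limsup\langle e,V_{\mathbf n}\rangle=1$ for all $e$ in a countable dense subset of the unit sphere. Hence $\limsup\|V_{\mathbf n}\|\le1$, and every unit vector is a limit point. The first $d$ coordinates therefore have the closed unit ball as limit set. The limit set of $(T_{\mathbf n}(\partial_jK))_j$ is the image of this ball under $\sqrt{f(m)}\,\Gamma^{1/2}$, and (13) finishes the proof. □

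### Proof of Corollary 1

One more term in the expansion of Step 1 gives $\nabla\mathbb Ef_{\mathbf n}(m)=\frac12b_{\mathbf n}^2B+o(b_{\mathbf n}^2)$. Thus $m_{\mathbf n}-m=-\frac12b_{\mathbf n}^2H^{-1}B+o(b_{\mathbf n}^2)$. In (a), $b_{\mathbf n}^2/\rho_{\mathbf n}\to\sqrt\ell$. In (b), $b_{\mathbf n}^2+\rho_{\mathbf n}=o(\psi_{\mathbf n})$. □

### Proof of Proposition 1

We may take $\epsilon$ small. Repeat Steps 1 and 2 for $t_0\le t\le1$, where $t_0=n^\epsilon(nv)^{-1/4}\ge b$, now with $M_0=a=nvt^2$. Again $a\gg a_0$, and $n\mu(a,a)\le Cn\,a_0^{-1-\kappa}\ll1$. Hence $\|\hat m_{\mathbf n}-m_{\mathbf n}\|\le t_0$ eventually, while $m_{\mathbf n}-m=o(b)$. □

### Proof of Theorem 3

Throughout, $\mathcal I_{\mathbf n}=Q$. Parts (a) and (b) share one construction.

*Cluster fields.* Fix a ball $B_0$ around $m$ on which $f\ge f(m)/2$, and let $\gamma'=\min(\gamma,2)$. For each large $k$, suppose we are given an $N$th power $M$, numbers $\pi>0$ and $q\in(0,1]$, and $T$ disjoint congruent cubes in $B_0$ of volume $\asymp v$, called targets. Suppose that $M\to\infty$ and
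$$\frac{\pi q}{Tv}\to0,\qquad\frac{\pi q^2}{Tv^2}\to0,\qquad\pi q^{\gamma'}M^\kappa\to0.\tag{16}$$
Keep a sparse infinite set of values of $k$, called generations. Choose it so that the first two sequences in (16) have small sums, $M$ at least doubles at each generation, and the sum of $\pi q$ over generations after $k$ is at most $n^{-2}$.

At each site, place an independent Poisson number of clusters of generation $k$, with mean $\pi/M$. Each cluster independently:

- occupies the cube of $M$ sites having that site as its lowest corner;
- chooses a uniform target and a uniform priority in $(k,k+1)$;
- captures each site of its cube independently with probability $q$;
- proposes to each captured site an independent uniform point of its target.

Let $X_{\mathbf i}$ be the proposal of highest priority at $\mathbf i$. If there is none, let $X_{\mathbf i}=Y_{\mathbf i}$, where the $Y_{\mathbf i}$ are i.i.d. with density $f_0$ and independent of the clusters.

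The law of $X_{\mathbf i}$ restricted to the event of capture has a density $f_1\le C\sum\pi q/(Tv)$, supported in $B_0$. So $f_1\le f/2$. Taking $f_0=(f-f_1)/\int(f-f_1)\le2f$ makes the marginal density exactly $f$.

Count $Y_{\mathbf i}$ as a proposal, and consider two sites. By the Poisson second moment formula, pairs of proposals from different sources have bounded intensity. Pairs from a single cluster have intensity at most $C\sum\pi q^2/(Tv^2)$. This proves H′1.

Now let $\nu=|E|+|E'|$ and $r=\mathrm{dist}(E,E')$. Deleting the clusters that capture sites in both sets makes the two groups of observations independent. So $\alpha$ is at most three times the expected number of such clusters. If the cube at $\mathbf z$ contains $\nu_{\mathbf z}$ sites of $E\cup E'$, a cluster there has this property with probability at most
$$\min(1,q\nu_{\mathbf z})^2\le q^{\gamma'}\nu^{\gamma'-1}\nu_{\mathbf z}.$$
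Since $\sum_{\mathbf z}\nu_{\mathbf z}=\nu M$,
$$\alpha\le C\nu^{\gamma'}\sum_{k:\,M\ge r^N/C}\pi q^{\gamma'}\le C\nu^{\gamma'}r^{-N\kappa}.$$
This gives (3) for $\xi\ge1$. For $\xi<1$, use $\alpha\le\alpha^\xi$.

*Part (a).* Choose $c_0>0$ such that $K\ge c_0$ on some cube of side $c_0$. As targets, take $T\asymp1/v$ cubes of side $c_0b$ inside a fixed closed cube in $B_0\setminus\{m\}$. Let $A>6f(m)/c_0$, and put
$$M\asymp n^{1+\eta}v,\qquad q=Anv/M,\qquad\pi=M/n.$$
For small $\eta$, we have $M=o(n)$, and (16) holds because $\kappa<\kappa_0$.

With probability bounded below, $Q$ contains the cube of a cluster of generation $k$. This cluster captures $(1+o_{\mathbb P}(1))Anv$ sites. The expected number of sites of $Q$ captured both by a cluster of generation $k$ and by one of higher priority is $o(nv)$. So, with probability bounded below, a target contains at least $Anv/2$ observations, and then $\sup f_{\mathbf n}>3f(m)$. With positive probability this happens infinitely often.

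On a fixed neighbourhood of $m$, H2 shows that $f_{\mathbf n}$ exceeds the kernel estimate built from the $Y_{\mathbf i}$ by at most $O(b)$. By Theorem 1, that estimate is a.s. at most $2f(m)+o(1)$. This proves (a).

*A bound for (b) and (c).* Choose $c_0>0$ and a closed cube $\Delta$ on which $\partial_1K\ge c_0$. Put $g=\partial_1K((m_{\mathbf n}-\cdot)/b)$.

Suppose that $\mathrm{var}\,S_Q(g')\le Cn^{1+3\eta}v$ for all local $g'$, where $n^{4\eta}\ll nb^{d+4}$. By (5) and Chebyshev's inequality, $\|\nabla^2f_{\mathbf n}\|\le C$ within distance $b$ of $m_{\mathbf n}$, outside an event of probability $\ll1$. Outside that event,
$$\|\hat m_{\mathbf n}-m_{\mathbf n}\|\ge\min\Big(b,\frac{|S_Q(g)|}{Cnvb}\Big).\tag{17}$$

*Part (b).* Use the single target $m_{\mathbf n}-b\Delta$, and put
$$M\asymp n^{3\eta}/v,\quad y=\min(M,n^\eta a_0),\quad q=y/M,\quad\lambda=n^{2\eta}a_0^2/y^2\ge1,\quad\pi=\lambda M/n.$$
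The three quantities in (16) are $n^{2\eta}/y$, $O(n^{-\eta})$ and $O(n^{s(\kappa-\kappa_1)+C\eta})$. They tend to zero for small $\eta$, and $M=o(n)$.

For local $g'$, H′1 bounds the covariance at two distinct sites by $Cv^2$. If no cube of generation at most $k$ can contain both sites, the deletion argument bounds it by $Cn^{-2}$. Hence $\mathrm{var}\,S_Q(g')\le Cnv(1+Mv)$, and (17) applies.

The number $Z$ of clusters of generation $k$ with cube inside $Q$ is Poisson with mean $\lambda'\sim\lambda$. Add $l=\lceil\sqrt\lambda\rceil$ independent clusters of this kind. The new configuration has density $Z(Z-1)\cdots(Z-l+1)/\lambda'^l$ with respect to the old one. The second moment of this density is
$$\sum_j\binom lj^2j!\,\lambda'^{-j}\le e^{l^2/\lambda'}\le C.\tag{18}$$

The added clusters make $(1+o_{\mathbb P}(1))ly$ captures, and $ly\asymp n^\eta a_0$. An expected number $o(ly)$ of these are lost to higher priorities. The old values of $|g(X_{\mathbf i})|$ at the captured sites have expected sum $O(lyv)$. Thus $S_Q(g)$ increases by at least $c_0ly/2$ with probability tending to one.

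It follows that $|S_Q(g)|\ge c_0ly/4$ has probability at least $1/3$ under one of the two laws. By (18) and the Cauchy–Schwarz inequality, its probability under the original law is bounded below. Now (17) and Fatou's lemma give (b) with $\epsilon=\eta/2$.

*Part (c).* Choose sets $B_k^\pm\subset m_{\mathbf n}\mp b\Delta$ with equal $f$-probability $w_k\asymp v$. By symmetry of $K$, $\pm g\ge c_0$ on $B_k^\pm$. Since $0\notin\Delta$, these sets lie at distance $\asymp b$ from $m$. They are therefore all disjoint if $k$ runs over the large multiples of a large integer. Let $B_0^+=B_0^-$ be the rest of $\mathbb R^d$.

Give the sites i.i.d. labels $J_{\mathbf i}$, equal to $k$ with probability $2w_k$ and to $0$ with the remaining probability. We construct signs $\sigma_{\mathbf i}$ below. Given labels and signs, draw the $X_{\mathbf i}$ independently from $f$ conditioned on $B_{J_{\mathbf i}}^{\sigma_{\mathbf i}}$.

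Fix $0<\delta<\min(1-s,\,1-\theta/(N\xi))$ and an integer $p\ge2(1+\theta/N)/\delta$. For each $k$, let $t\asymp k^{1/p}$ be a power of two, and let $l$ be odd with $tl\sim2^{-N}nw_k$. Place cubes of side $2^{k-1}$ according to a Poisson process of mean $1/n$ per site. Keep those that meet no other cube with the same $k$.

Each kept cube independently receives $p$-wise independent symmetric signs $\zeta_1,\dots,\zeta_t$ that all equal $1$ with probability at least $t^{-p}$. As in [13], they are obtained by evaluating a uniform polynomial of degree less than $p$ over $\mathbb F_t$, and applying a nontrivial additive character.

Given these signs, draw $t$ independent uniform strings in $\{\pm1\}^l$, the $j$th conditioned on its sum having sign $\zeta_j$. Assign the $tl$ entries, in lexicographic order, to the sites of the cube with label $k$, until entries or sites run out. All other signs are independent and symmetric.

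The field is stationary. The $X_{\mathbf i}$ are pairwise independent with density $f$, so H′1 and (17) hold.

To check (3), we may suppose that $r=\mathrm{dist}(E,E')$ is large and $|E|+|E'|\le r^{\theta/\xi}$. Call $k$ long if $2^k\ge r/C$, with $C$ large. If the signs of all long $k$ are made i.i.d., the observations on $E$ and $E'$ become independent. We bound the resulting change in total variation.

For long $k$, $|E\cup E'|\le Cn^{1-\delta}$. So at most $Cn^{1-\delta}v$ of these sites have label $k$, except with probability $\exp(-n^{1-\delta}v)$. Condition on labels and cubes. In one cube, the entries seen on $E\cup E'$ have density $\mathbb E_\zeta\prod_j(1+\zeta_j\chi_j)$ with respect to the uniform law. Here $\chi_j$ is the conditional mean, under the uniform law, of the sign of the $j$th sum given the seen entries.

The sum of the unseen entries of a string has atoms $O(l^{-1/2})$. Hence, under the uniform law, $\mathbb E|\chi_j|\le C(n^{1-\delta}v/l)^{1/2}\le C\sqrt t\,n^{-\delta/2}$. Terms of degree $1,\dots,p$ in $\zeta$ have mean zero. So the change for one cube is at most
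$$\sum_{j>p}(Ct^{3/2}n^{-\delta/2})^j\le Cn^{-1-\theta/N}.$$
Summing over the $O(n)$ cubes that meet $E\cup E'$, and over long $k$, gives $Cr^{-\theta}$. Thus (3) holds.

Let $A_k$ be the event that exactly one cube with index $k$ meets $Q$, that it lies in $Q$, and that all its $\zeta_j$ equal $1$. These events are independent, and $\mathbb P(A_k)\ge1/(Ck)$. Write
$$g(X_{\mathbf i})-\mathbb Eg(X)=h_0(J_{\mathbf i})+\sigma_{\mathbf i}h_1(J_{\mathbf i})+e_{\mathbf i},$$
with $e_{\mathbf i}$ centred given the labels and signs. Then $h_1(k)\ge c_0$.

Condition on $A_k$. With probability tending to one, all $tl$ entries of the cube are assigned and their sum is at least $t\sqrt l/C\asymp a_0\sqrt t$. The sums over $Q$ of $h_0(J_{\mathbf i})$, of $e_{\mathbf i}$, and of the remaining terms $\sigma_{\mathbf i}h_1(J_{\mathbf i})$ each have second moment $O(nv)$, by orthogonality.

The exceptional event in (17) has probability $o(1/k)$. So for large $k$ there is $A_k'\subset A_k$ with $\mathbb P(A_k')\ge\mathbb P(A_k)/2$, on which
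$$\|\hat m_{\mathbf n}-m_{\mathbf n}\|/\rho_{\mathbf n}\ge C^{-1}(t/\log k)^{1/2}\to\infty.$$
Finally, $\sum\mathbb P(A_k')=\infty$ and $\mathbb P(A_k'\cap A_{k'}')\le4\mathbb P(A_k')\mathbb P(A_{k'}')$ for $k\ne k'$. By the Kochen–Stone lemma [14], these two facts imply that infinitely many $A_k'$ occur with probability at least $1/4$. □

### Proof of Lemma 1

Dehling and Philipp [7] prove that, for Hilbert-valued variables and $2<q\le\infty$,
$$|\mathrm{cov}(U,V)|\le C\,\alpha(\sigma(U),\sigma(V))^{1-2/q}\,\|U\|_{L^q}\|V\|_{L^q},$$
with an absolute constant $C$. The case $q=\infty$ proves the lemma for $\xi\ge1$.

Let $\xi<1$, $\sigma^2=\mathbb E\|U\|^2+\mathbb E\|V\|^2>0$ and $t=\lceil\sigma^{-2}\rceil\le3\sigma^{-2}$. Take $t$ distant translates of the pair $(U,V)$. Apply the inequality with $q=4$ to the two centred sums, and let the distances between translates tend to infinity. By (3), all mixed moments converge to those of independent copies. The limiting fourth moments are at most $C(t\sigma^2+t^2\sigma^4)\le C$. Hence
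$$t\,|\mathrm{cov}(U,V)|\le C\big((t\nu)^\xi r^{-\theta}\big)^{1/2}.$$
If the right side is at most $\epsilon$, then $|\mathrm{cov}(U,V)|\le\epsilon\sigma^2$. Otherwise $1/t\le C\epsilon^{-2/\xi}\nu r^{-\theta/\xi}$, and we use $|\mathrm{cov}(U,V)|\le\sigma^2\le3/t$. □

### Proof of Lemma 2

Let $\nu=\lceil(\log n)^2(1+M/y+M^2v/y^2)\rceil$. Independently for $j=1,2$, and independently of the field, draw $\nu$ uniform sites from $R_j$ with replacement. Let $\tilde S_{j,c}$ be $|R_j|$ times the average of $g_c(X_{\mathbf i})-\mathbb Eg_c(X)$ over the drawn sites.

Condition on the field, and put $z=\max(y,|S_{R_j}(g_c)|)$. Then $\tilde S_{j,c}$ has mean $S_{R_j}(g_c)$. Its summands are bounded by $M/\nu$, and its variance is at most
$$\frac M\nu\sum_{\mathbf i\in R_j}g_c(X_{\mathbf i})\le\frac{CM}\nu(Mv+z).$$
By Bernstein's inequality, a deviation larger than $z/2$ has probability at most $2e^{-(\log n)^2/C}$. This proves (6).

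For (7), apply Lemma 1 conditionally on the drawn sites. The two conditional means are independent, so they contribute no covariance. □

### Proof of Lemma 3

By scaling, assume $\sum_cg_c\le1$. Replace $a$ by $n^{-\eta}a$ and $M_0$ by $n^{-3\eta}M_0$. For small $\eta$, conditions (i) and (ii) persist, and (iii) becomes
$$M_0\ll a,\qquad\text{or}\qquad M_0v\ll a\ \text{ and }\ |\mathcal C|M_0v^2/a^2\ll1/n.\tag{19}$$
Choose $\tau=n^{-\eta'}$, with $\eta'>0$ so small that $\mathbb P(|S_R(g_c)|>\tau a)\ll1$ and $n\mu(M,\tau a)\ll1$ for $M_0\le M\le n$. Then fix a large $p$, and put
$$F(z)=\min(1,\|z\|_p^p),\qquad\Lambda(M)=\max_{|R|\le M}\frac{\mathbb EF\big((S_R(g_c)/a)_c\big)}{|R|}.$$
By Markov's inequality, it suffices to prove $\Lambda(n)\ll1/n$.

*Small rectangles.* Let $|R|\le M_0$. In the first case of (19), $F\le(2M_0/a)^p$. In the second, put $N_c=\sum_{\mathbf i\in R}g_c(X_{\mathbf i})$. Then
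$$\min(1,|S_R(g_c)/a|^p)\le\Big(\frac{2+CM_0v}a\Big)^p+\frac{N_c^2\,1\{N_c\ge2\}}{a^2}.$$
Moreover $N_c^21\{N_c\ge2\}\le2\sum_{\mathbf i\ne\mathbf j}g_c(X_{\mathbf i})g_c(X_{\mathbf j})$, which has mean at most $C|R|^2v^2$. In both cases $\Lambda(M_0)\ll1/n$ for large $p$.

*Induction step.* Let $|R|=M>M_0$, $\epsilon=(\log n)^{-2}$ and $\delta=\epsilon^{p+1}$. Let $A_1,A_2,A_G$ be the vectors of sums over the three parts of the $\delta$-split, divided by $a$. For real numbers,
$$|z_1+z_2+z_3|^p\le(1+2\epsilon)^p(|z_1|^p+|z_2|^p)+(3/\epsilon)^p\big(\min(|z_1|,|z_2|)^p+|z_3|^p\big).$$
To see this, distinguish whether both $\min(|z_1|,|z_2|)$ and $|z_3|$ are at most $\epsilon\max(|z_1|,|z_2|)$. Consequently,
$$F(A_1+A_2+A_G)\le(1+2\epsilon)^p\big(F(A_1)+F(A_2)\big)+(3/\epsilon)^p\big(F(A_G)+V\big),\tag{20}$$
where
$$V=1\{\|A_1\|_p\le1,\ \|A_2\|_p\le1\}\sum_c\min(|A_{1,c}|,|A_{2,c}|)^p\le1.$$

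Apply Lemma 2 with $y=\tau a$, and set $\tilde A_j=\tilde S_j/a$. Let $U_j$ be the vector with coordinates $|\tilde A_{j,c}/2|^{p/2}1\{|\tilde A_{j,c}|>2\tau\}$ if its Euclidean norm is at most $1$. Otherwise let $U_j=0$.

On the event (6), $|\tilde A_{j,c}|>2\tau$ implies $|A_{j,c}|>\tau$ and $|\tilde A_{j,c}|\le2|A_{j,c}|$. Also, $|A_{j,c}|>4\tau$ implies $|\tilde A_{j,c}|\ge|A_{j,c}|/2$. Hence, on this event,
$$\|U_j\|^2\le F(A_j),\qquad V\le|\mathcal C|(4\tau)^p+4^p\langle U_1,U_2\rangle.$$
By the Cauchy–Schwarz inequality and the choice of $\tau$,
$$\|\mathbb EU_j\|^2\le\max_c\mathbb P(U_{j,c}\ne0)\,\mathbb E\|U_j\|^2\le\delta\,\mathbb E\|U_j\|^2.$$
With (7), and $p$ large, we obtain
$$\mathbb EV\le C\delta\big(\mathbb EF(A_1)+\mathbb EF(A_2)\big)+(\log n)^CM\mu(M,\tau a)+Cn^{-10}.$$

Insert this in (20) and use $|G|\le\delta M$. This gives
$$\frac{\mathbb EF(A_1+A_2+A_G)}M\le(1+C\epsilon)\Lambda(2M/3)+(\log n)^C\big(\mu(M,\tau a)+n^{-10}\big).$$
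The last term is $\ll1/n$, and $(1+C\epsilon)^{O(\log n)}$ is bounded. So $\Lambda(n)\ll1/n$. □

### Proof of Lemma 4

Put $a=nv$. Then $n\mu(a,a)\le Cna^{-1-\kappa}\ll1$ and $n\mu(n,a)\le Cn^{-\kappa}v^{-\gamma}\ll1$. Convexity gives the first claim.

Let $\bar g=\mathbb Eg(X)$, $N_R=\sum_{\mathbf i\in R}g(X_{\mathbf i})$ and
$$D(M)=\max_{|R|\le M}\big(\mathbb Ee^{-N_R/a}-e^{-|R|\bar g/a}\big)/|R|\ge0.$$
Take $\epsilon=n^{-\eta}$ with $\eta$ small. Since $\mathbb EN_R^2\le C|R|^2v$, we have $D(\epsilon a)\le C\epsilon/n$.

For $|R|=M>\epsilon a$, take the $\epsilon$-split and use $N_R\ge N_{R_1}+N_{R_2}$. Then
$$\mathbb Ee^{-N_R/a}-e^{-M\bar g/a}\le MD(2M/3)+C\epsilon M/n+\mathrm{cov}\big(e^{-N_{R_1}/a},e^{-N_{R_2}/a}\big).$$

Mark each site independently with probability $1/a$. Put $g'=a(1-e^{-g/a})\in[0,g]$, and let $U_j=1-\prod(1-g'(X_{\mathbf i}))$, the product being over the marked sites of $R_j$. Averaging $U_j$ over the marks gives $1-e^{-N_{R_j}/a}$, and $\mathbb EU_j^2\le CM/n$. The number of marked sites in $R$ has $\gamma$th moment at most $C(1+M/a)^\gamma$.

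Lemma 1, applied conditionally on the marks, therefore bounds the covariance by
$$C\epsilon M/n+C\epsilon^{-C}M\mu(M,a)\le C\epsilon M/n.$$
By induction, $nD(n)\le C\epsilon\log n\ll1$.

With $Y=S_R(g)/a$, this gives $\mathbb E(e^{-Y}-1+Y)\ll1$. Since $e^{-Y}-1+Y\ge(Y^-)^2/2$ and $\mathbb E|Y|=2\mathbb EY^-$, the lemma follows. □

### Proof of Lemma 5

In the range of (8), $1\le y\le Mv\min(a_0,1/v)$ and $Mv\ge1$. Therefore
$$\frac{y^2\mu(M,y)}v\le CM^{\gamma-\kappa}\Big(1+\frac{y^{2-\gamma}}{Mv}\Big)\le Cv^{\kappa-\gamma}\min(a_0,1/v)^{(2-\gamma)_+}=n^{s(\kappa_1-\kappa)+o(1)}.$$
This proves (8). By the scaling property of $\mu$, (8) remains true for $M\ge M_0:=n^{-\eta_0}/v$ if $\eta_0>0$ is small. We also take $\eta_0<s$.

For (9), scale $g$ so that $|g|\le1$. Let $S_R=(S_R(g^+),S_R(g^-))$, and let $|\cdot|$ be the maximum norm. Write $\varphi_R(t)=\mathbb Ee^{i\langle t,S_R\rangle}$, and $\varphi$ for the case of one site. Fix $1\le a\le a_0$ and define
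$$D(M)=\max_{|R|\le M}\ \sup_{|t|\le1/a}\frac{a^2|\varphi_R(t)-\varphi(t)^{|R|}|}{|R|}.$$
We prove that $D(n)\ll v$, uniformly in $a$.

*Small rectangles.* If $|1+z_j|\le1$ for all $j$, then $|\prod(1+z_j)-1-\sum z_j|\le\sum_{j<j'}|z_jz_{j'}|$. Apply this to the uncentred exponentials, both for the field and for independent copies of $X$. By H′1, $D(M_0)\le CM_0v^2\ll v$.

*Truncated variance.* Put $Y_R=\min(|S_R|,a)$. We have $|1-\varphi(t)|\le Cv/a^2$ and $\min(1,z^2)\le C\int_0^1(1-\cos uz)\,du$. Hence
$$D(|R|)\le v\quad\Longrightarrow\quad\mathbb EY_R^2\le C|R|v.\tag{21}$$

*Induction step.* Let $|R|=M>M_0$, and suppose $D(2M/3)\le v$. Let $\epsilon=n^{-\eta'}$ with $\eta'$ small, and take the $\epsilon^2$-split. Put $Y_j=Y_{R_j}$ and $u_j=a(e^{i\langle t,S_{R_j}\rangle}-1)$, so that $|u_j|\le2Y_j$.

By (21), $\mathbb EY_j^2\le CMv$ and $\mathbb EY_G^2\le C\epsilon^2Mv$. Applying the Cauchy–Schwarz inequality to the factor coming from $G$ gives
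$$a^2|\varphi_R-\varphi_{R_1}\varphi_{R_2}\varphi_G|\le C\epsilon Mv+|\mathbb Eu_1u_2-\mathbb Eu_1\mathbb Eu_2|.\tag{22}$$

Let $y_0=\epsilon^{-2}\sqrt{Mv}$ and $\bar u_j=u_j1\{Y_j\le y_0\}$. Since $\mathbb E|u_j-\bar u_j|\le CMv/y_0$, truncation changes $\mathbb Eu_1\mathbb Eu_2$ by at most $C\epsilon Mv$. By Lemma 1, and because $M^{\gamma-\kappa}\ll1$,
$$|\mathbb E\bar u_1\bar u_2-\mathbb E\bar u_1\mathbb E\bar u_2|\le C\epsilon Mv+C\epsilon^{-C}Mv\,M^{\gamma-\kappa}\le C\epsilon Mv.$$

It remains to compare $u_1u_2$ with $\bar u_1\bar u_2$. With $Y_*=\min(Y_1,Y_2)$,
$$|u_1u_2-\bar u_1\bar u_2|\le4\epsilon(Y_1^2+Y_2^2)+4\epsilon^{-1}Y_*^2\,1\{Y_*>\epsilon y_0\}.\tag{23}$$
Let $y$ run over the numbers $2^l\epsilon y_0/4$, $l\ge0$, with $4y<\min(a,M)$. Apply Lemma 2 with $U_j=1\{|\tilde S_j|>2y\}$. On the event (6), $1\{Y_j>4y\}\le U_j\le1\{Y_j>y\}$. Also $\mathbb P(Y_j>y)\le C\epsilon^2$ by (21). So (7) gives
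$$\mathbb P(Y_*>4y)\le C\epsilon^2\sum_{j=1}^2\mathbb P(Y_j>y)+(\epsilon^{-1}\log n)^CM\mu(M,y)+Cn^{-10}.$$
Multiply by $64y^2$ and sum over $y$. By (21) and (8), $\mathbb EY_*^21\{Y_*>\epsilon y_0\}\le C\epsilon^2Mv$ when $\eta'$ is small.

Thus (23) has mean at most $C\epsilon Mv$, and the left side of (22) is at most $C\epsilon Mv$. Each induction step adds at most $C\epsilon v$ to $D$. The hypothesis $D\le v$ is therefore preserved, and
$$D(n)\le D(M_0)+C\epsilon v\log n\ll v.$$

*Smoothing.* Take $a=n^{-2\eta}a_0$ with $\eta$ small. For real $|t|\le1/a$, the characteristic function of $g(X)-\mathbb Eg(X)$ differs from the normal one with the same variance by at most $Cv/a^3$. Hence
$$\sup_{|t|\le1/a}\big|\mathbb Ee^{itS_R(g)}-\mathbb Ee^{itZ_R}\big|\le|R|\Big(\frac{D(n)}{a^2}+\frac{Cv}{a^3}\Big)\le Cn^{-1-2\eta}|R|.$$

Let $W$ be an independent variable with a Schwartz density and with characteristic function supported in $[-1,1]$. By Fourier inversion, the laws of $S_R(g)+aW$ and $Z_R+aW$ differ by at most $C(\log n)n^{-1-2\eta}|R|$ on any interval in $[-3n,3n]$. Outside an event of probability $O(n^{-10})$, both variables lie in $[-3n,3n]$ and $|aW|\le h/2$. This gives (9). □
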